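\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{\mathbb{S}_1}
\newcommand{\Stwo}{\mathbb{S}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rin}{R^{\mathrm{in}}}
\newcommand{\op}{\mathrm{op}}

\title{Adaptive Regularization Makes Implicit Low-Rank\\ Matrix Completion Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep matrix factorization (DMF) favors low-rank matrices, but at a fixed initialization scale this preference is in general only approximate. The adaptive and implicit regularization (AIR) of Li, Sun, Wang and Wang adds a Dirichlet energy with a learned Laplacian. Their main theorem exhibits an extra damping term in the singular value dynamics, but does not determine its effect on the limit. This paper proves that the effect is exact rank collapse when the target has enough repeated rows or columns. Under two identifiability conditions, and at every depth $L\ge2$, AIR with a small fixed weight converges to the target whenever DMF enters a fixed neighborhood of its balanced factorizations. For balanced initialization the surplus singular values are $O(t^{-\nu L/(2L-2)})$ with an explicit $\nu$, and this exponent is attained. For incoherent block matrices with separated singular values, $n^{1+o(1)}$ random entries and a small data-independent initialization of full width suffice. AIR then returns the target exactly, whereas DMF from the same point returns a matrix of rank at least $cn$ for all but countably many initialization scales.
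\end{abstract}

\section{Introduction}
Data matrices often have two kinds of structure at once: their rank is low, and many of their rows and columns resemble each other. Deep matrix factorization (DMF) exploits the first through the implicit bias of gradient descent \cite{ACHL}. Graph regularization exploits the second through a Dirichlet energy \cite{KBBV}. The adaptive and implicit regularization (AIR) of Li, Sun, Wang and Wang \cite{AIR} combines them and learns the graph during training.

This paper determines what AIR adds to the low-rank bias of DMF on matrices with repeated rows or columns. Theorem~1 of \cite{AIR} is a differential identity for the singular values. We strengthen it to a convergence theorem for the joint flow of the factors and the graphs: AIR turns approximate recovery into exact recovery, with a sharp decay exponent for the surplus singular values (Theorem~\ref{thm:exact} and Proposition~\ref{prop:sharp}). We then prove a global separation at every depth. From the same samples and the same initial point, the limit of AIR is the low-rank target and the limit of DMF has rank proportional to the dimension (Theorem~\ref{thm:global}). Neither the initialization scale nor the regularization weight is sent to zero, and no early stopping is used.

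Section~\ref{sec:prelim} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:patch} proves sharpness on a missing patch. The longer proofs are in the appendices.

\section{Preliminary}\label{sec:prelim}
\subsection{Related works}
\subsubsection{Low-rank matrix completion}
Nuclear norm minimization recovers incoherent low-rank matrices exactly from few random entries \cite{CR}. Nonconvex methods that are given the rank also do so, with nearly optimal sample sizes \cite{CLY}. We do not improve those sample sizes. Our question is what gradient flow finds when the factorization has full width and the objective contains no rank penalty.

\subsubsection{Implicit regularization in over-parameterized factorization}
The study of this bias was begun in \cite{GWBNS} and extended to deep factorizations in \cite{ACHL}. Li, Ma and Zhang \cite{LMZ} proved recovery under a restricted isometry condition, with an error controlled by the initialization scale $\alpha$. The closest result for matrix completion is due to Ma and Fattahi \cite{MF}. For the over-parameterized model $UU^\top$ and a positive semidefinite target, they obtain error $O(\alpha)$ at a suitable stopping time, from a sample size containing the factor $\log^6(1/\alpha)$.

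St\'ephanovitch and Stromme \cite{SS} recently separated plain gradient descent from training with label noise, which recovers the target to any prescribed accuracy. Their theorem allows general low-rank targets and large initialization, and concerns depth two and Gaussian measurements. Our separation concerns sampled entries, every depth, and the small-initialization regime that is favorable to DMF.

\subsubsection{Learned Dirichlet energy}
For balanced initialization, Theorem~1 of \cite{AIR} states that
\begin{equation}\label{eq:source}
\dot\sigma_k=-L\sigma_k^{2-2/L}\langle\nabla_X\ell,u_kv_k^\top\rangle-2L\sigma_k^{3-2/L}\gamma_k(t),\qquad\gamma_k(t)\ge0 .
\end{equation}
Here $(\sigma_k,u_k,v_k)$ is a singular triple of the product matrix $X$, $\ell$ is the data loss, and $\gamma_k$ comes from the learned Laplacians. Theorem~2 of \cite{AIR} studies the Laplacians when $X$ is known and frozen. The regularizer was later carried over to implicit neural representations \cite{INRR}. With $X$ frozen, the softmax form of the graph flow is a policy gradient flow, whose $1/t$ rate is known from Mei et al.\ \cite{MXSS}.

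\subsection{Does the extra damping change the limit}
Equation \eqref{eq:source} leaves this open. The damping is of higher order in $\sigma_k$ than the data term, and its coefficient can tend to zero. The regularizer also pulls unequal rows together, which moves $X$ away from the target, and we will see that the weights responsible are not integrable in time. The mechanism behind our results is that the weights between equal rows decay more slowly still, by a power of $t$.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the spectral norm, and $\odot$ for the entrywise product. The map $P_\Omega$ sets the entries outside $\Omega$ to zero. The symmetric dilation of a matrix is $\hat X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

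\section{Adaptive Laplacian Regularization}\label{sec:model}
\subsection{The joint gradient flow}
Let $m\ge n$ and $L\ge2$. Let $X^*\in\R^{m\times n}$ have rank $r\ge1$, and let $\cA$ be a linear measurement map. In matrix completion, $\cA=P_\Omega$. The factors are $\theta=(W^{[0]},\dots,W^{[L-1]})$, where the last is $m\times n$ and the others are $n\times n$. Put
\[
X=W^{[L-1]}\cdots W^{[0]},\qquad E=X-X^*,\qquad \ell=\tfrac12\|\cA E\|^2 .
\]

Let $\cT_i:\R^{m\times n}\to\R^{m_i\times n_i}$, $i=1,\dots,N$, be linear maps. The standard choice is $\cT_1X=X$ and $\cT_2X=X^\top$. Each $\cT_i$ has its own graph, with a parameter $W_i\in\R^{m_i\times m_i}$. For an ordered pair $e=(k,l)$ in that graph, let
\[
d_e(X)=\|(\cT_iX)_{k,:}-(\cT_iX)_{l,:}\|^2 .
\]
Drop the index $i$ and put $S=\sum_e\exp(W_e)$. Two formulas for the adjacency matrix occur in \cite{AIR}, the first in its proofs and the second in its definition. We treat both and label them by $\chi$:
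\[
A=\frac{\exp(W)+\exp(W^\top)}{S}\quad(\chi=1),\qquad A=\frac{\exp(W+W^\top)}{S}\quad(\chi=2).
\]
The exponentials are entrywise. If $\mathsf L_i$ is the Laplacian of $A$, the regularizer is
\[
R_i=\operatorname{tr}\big((\cT_iX)^\top\mathsf L_i\,\cT_iX\big)=\sum_ea_ed_e(X),\qquad a_e=A_e/2 .
\]

The \emph{AIR flow} is the gradient flow of $\ell+\lambda\sum_iR_i$ in all the variables $\theta,W_1,\dots,W_N$. As in \cite{AIR}, every entry of $W_i(0)$ equals a fixed number $\varepsilon$. The \emph{DMF flow} is the case $\lambda=0$. Both exist for all time, being gradient flows of smooth nonnegative functions.

We call $\theta$ \emph{balanced} if $W^{[l+1]\top}W^{[l+1]}=W^{[l]}W^{[l]\top}$ for all $l$, and write $\Theta^*$ for the compact set of balanced factorizations of $X^*$. We also use a scaled version of the \emph{zero-asymmetric} initialization of Wu, Wang and Ma \cite{WWM}:
\begin{equation}\label{eq:zas}
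W^{[0]}=\dots=W^{[L-2]}=\alpha I_n,\qquad W^{[L-1]}=0,\qquad\alpha>0 .
\end{equation}

\subsection{Self-similarity and identifiability}
Split the off-diagonal ordered pairs of graph $i$ into
\[
\Sone^i=\{e:d_e(X^*)>0\},\qquad \Stwo^i=\{e:d_e(X^*)=0\}.
\]
Let $\Sone$ and $\Stwo$ be the disjoint unions over $i$. The algorithm is given neither these sets nor $r$. Define
\[
\nu_i=\frac{\chi^2m_i}{\chi^2m_i+|\Sone^i|}.
\]

\begin{assump}\label{ass}
(a) $\cA$ is injective on the tangent space $\mathbb T=\{BX^*+X^*B':B\in\R^{m\times m},\,B'\in\R^{n\times n}\}$.

(b) For some nonempty $I\subseteq\{1,\dots,N\}$, $\cA$ is injective on $\{Z:d_e(Z)=0\text{ for all }e\in\Stwo^i,\ i\in I\}$. We set $\nu=\min_{i\in I}\nu_i$.
\end{assump}

Part (a) is the usual local identifiability condition \cite{CR}. To read (b), call a \emph{block} of $X^*$ the product of a class of equal rows with a class of equal columns. For matrix completion with the standard $\cT_1,\cT_2$ and $I=\{1,2\}$, part (b) says that every block contains an observed entry.

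\section{Theoretical Analysis of AIR}\label{sec:theory}
We show that (a) AIR turns approximate recovery into exact recovery, (b) its graphs identify the repeated rows while the regularizer vanishes, and (c) AIR and DMF have limits of very different rank under random sampling.

\subsection{Adaptive regularizer makes the low-rank bias exact}
\begin{thm}\label{thm:exact}
Under Assumption~\ref{ass} there is $\rho>0$ with the following property. Let $\theta_0$ be any initial point from which the DMF flow satisfies $\operatorname{dist}(\theta,\Theta^*)<\rho$ at some time. Then, for every sufficiently small $\lambda>0$, the factors of the AIR flow from $\theta_0$ converge, and
\[
\max_{k>r}\sigma_k(X(t))\le\|X(t)-X^*\|=O(t^{-\mu})
\]
for some $\mu>\nu/2$. One can take
\[
\mu=\frac{\nu L}{2L-2}\ \text{ if $\theta_0$ is balanced},\qquad \mu=\nu\ \text{ if $\theta_0$ is given by \eqref{eq:zas}}.
\]
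\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:exact}.
\end{proof}

The radius $\rho$ is independent of $\theta_0$ and $\lambda$. In the balanced setting of \eqref{eq:source}, the hypothesis holds as soon as the product matrix of DMF comes within a fixed distance of $X^*$; see \eqref{eq:holder}. So DMF need only reach a fixed accuracy, and AIR removes all of the remaining error.

\subsection{The vanishing regularizer identifies the repeated rows}
\begin{cor}\label{cor:graph}
Along the AIR flow of Theorem~\ref{thm:exact}, as $t\to\infty$,
\[
A_e(t)\asymp t^{-1}\quad(e\in\Sone^i),\qquad A_e(t)\ge ct^{\nu_i-1}\quad(e\in\Stwo^i),
\]
and $R_i(t)\asymp t^{-1}$ if $\Sone^i\ne\emptyset$. If the rows of $\cT_iX(0)$ are pairwise distinct, then $A_e(t)\asymp t^{\nu_i-1}$ for $e\in\Stwo^i$.
\end{cor}
\begin{proof}
The proof of Theorem~\ref{thm:exact} shows that Lemma~\ref{lem:graph} applies for all large times, and that $\sum_{\Stwo}a_ed_e=o(1/t)$.
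\end{proof}

Thus $tA_e(t)\to\infty$ exactly when the two rows are equal in the unknown target. Lemma~\ref{lem:graph} also applies to a frozen matrix. The decay there is of order $1/t$ as well, in agreement with \cite{MXSS}, and not exponential as stated in Theorem~2 of \cite{AIR}.

\subsection{AIR recovers the target where DMF has nearly full rank}
\begin{thm}\label{thm:global}
For every $K\ge1$ there are $C_0,c_0,n_0>0$ with the following property. Let $n_0\le n\le m\le Kn$. Let $X^*$ have the singular value decomposition $\sum_{j=1}^rs_ju_jv_j^\top$, where, with $s_{r+1}=0$,
\[
\|u_j\|_\infty,\ \|v_j\|_\infty\le K/\sqrt n,\qquad s_j-s_{j+1}\ge s_1/K\qquad(1\le j\le r).
\]
Observe each entry independently with probability $p$, where
\[
n^{-1}\exp\big(C_0\sqrt{\log n}\big)\le p\le\tfrac12 ,
\]
and suppose that every block of $X^*$ has at least $5p^{-1}\log n$ entries. Use the standard $\cT_1,\cT_2$ and the initialization \eqref{eq:zas}. With probability at least $1-n^{-2}$, the following hold for every $L\ge2$.
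\begin{enumerate}
\item[(a)] There is $\alpha_0>0$ such that, for $0<\alpha<\alpha_0$ and $0<\lambda<\lambda_0(\alpha)$, the AIR flow satisfies $\|X(t)-X^*\|=O(t^{-\min(\nu_1,\nu_2)})$.
\item[(b)] The DMF flow converges for every $\alpha>0$. For all but countably many $\alpha$, its limit has rank at least $c_0n$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:global}.
\end{proof}

The hypotheses force $r\le K$, so AIR lowers the rank of the limit from order $n$ to order one. The sample size $n^{1+o(1)}$ is independent of the depth, of $\alpha$, and of the desired accuracy. The thresholds $\alpha_0$ and $\lambda_0$ may depend on the instance and on $L$. Part (b) concerns exact rank; the surplus singular values of the DMF limit may be small.

\section{Sharpness on a Missing Patch}\label{sec:patch}
We now isolate the damping term of \eqref{eq:source} and show that the balanced exponent cannot be improved at any depth.

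\begin{prop}\label{prop:sharp}
Suppose the first three rows of $X^*$ are equal, and so are its first three columns. Observe all entries except the upper left $2\times2$ patch, and use the standard $\cT_1,\cT_2$. Then Assumption~\ref{ass} holds with $\nu=\max(\nu_1,\nu_2)$. Arbitrarily near $\Theta^*$ there are balanced initial points such that, for all small $\lambda>0$,
\[
\sigma_{r+1}(X(t))\asymp t^{-\nu L/(2L-2)} .
\]
\end{prop}
\begin{proof}
Let $Z$ be supported on the patch. If $Z\in\mathbb T$, then $Z_{ab}=(e_a-e_3)^\top Z(e_b-e_3)=0$ for $a,b\le2$. Also $Z=0$ if its first three rows, or its first three columns, are equal. So Assumption~\ref{ass} holds with $I=\{1\}$ and with $I=\{2\}$.

Let $w=(e_1-e_2)/\sqrt2$ in either dimension. Consider the matrices that are invariant under simultaneously swapping the first two rows and the first two columns. Each satisfies $Xw=\sigma w$ and $X^\top w=\sigma w$ for some $\sigma$. Choose such an $X(0)$ near $X^*$ with $\sigma>0$, distinct rows and distinct columns; the last two conditions exclude only finitely many proper subspaces. Start from the balanced factorization $\vartheta(X(0))$ of Appendix~\ref{app:dmf}. Theorem~\ref{thm:exact} gives the upper bound.

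Applying the swap on both sides of every factor and every $W_i$ is an isometry that preserves the loss and the initial point. So the whole trajectory is invariant, and each factor acts on $w$ by the same scalar $\sigma(t)^{1/L}$. Since $w^\top(P_\Omega E)w=0$,
\[
\dot\sigma=-2L\lambda\,\sigma^{3-2/L}\big(w^\top\mathsf L_1w+w^\top\mathsf L_2w\big).
\]
By Corollary~\ref{cor:graph} the bracket is $O(t^{\nu-1})$. Integration gives $\sigma^{2/L-2}=O(t^\nu)$. Finally, $\sigma=w^\top Ew$ is a singular value of $X$ that tends to zero, so $\sigma\le\sigma_{r+1}(X)$ for large $t$.
\end{proof}

In this example, DMF started at any factorization of $X^*+\sigma ww^\top$ does not move at all.

\section{Conclusion}
On identifiable targets with repeated rows or columns, the damping term found in \cite{AIR} makes the low-rank bias of DMF exact. The rate is set by the depth and by the number of unequal pairs in the graph, and it is slow when such pairs are numerous. Our results concern gradient flow, noiseless data and exact repetitions, and the thresholds $\rho,\alpha_0,\lambda_0$ are not explicit. Quantitative thresholds and nearly repeated rows are not treated here.

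\appendix
\section{A Brief Review of DMF Dynamics}\label{app:dmf}
The matrices $W^{[l+1]\top}W^{[l+1]}-W^{[l]}W^{[l]\top}$ are constant along both flows, because the loss depends on $\theta$ only through $X$ \cite{ACH}. In particular, balance is preserved.

\textbf{Balanced factors.}
For a thin singular value decomposition $X=U\Sigma V^\top$, let $\vartheta(X)$ have last factor $U\Sigma^{1/L}V^\top$ and all other factors $V\Sigma^{1/L}V^\top$. Successive polar decompositions show that every balanced factorization of $X$ is obtained from $\vartheta(X)$ by orthogonal changes of basis in the hidden layers. Moreover,
\begin{equation}\label{eq:holder}
\|\vartheta(X)-\vartheta(X^*)\|\le C\|X-X^*\|^{1/L}.
\end{equation}
Indeed, the factors of $\vartheta(X)$ are blocks of $g(\hat X)$, with $g(x)=|x|^{1/L}$ or $g(x)=\operatorname{sgn}(x)|x|^{1/L}$. If $a,b$ are unit eigenvectors of $\hat X,\hat X^*$ with eigenvalues $x,y$, then
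\[
|a^\top(g(\hat X)-g(\hat X^*))b|=|g(x)-g(y)|\,|a^\top b|\le2|(x-y)a^\top b|^{1/L}\le2\|X-X^*\|^{1/L}.
\]

\textbf{Zero-asymmetric factors.}
From \eqref{eq:zas}, the square factors stay balanced among themselves, and
\[
W^{[L-2]}W^{[L-2]\top}=W^{[L-1]\top}W^{[L-1]}+\alpha^2I .
\]
So they have the same singular values, all at least $\alpha$. Put
\[
H_1=W^{[L-1]}W^{[L-1]\top},\quad H_2=W^{[0]\top}W^{[0]}-\alpha^2I,\quad H=\operatorname{diag}(H_1,H_2)\succeq0,\quad\varphi(h)=h(h+\alpha^2)^{L-1}.
\]
The product of the factors to the right of $W^{[l]}$ has right Gram matrix $(H_2+\alpha^2I)^l$. For $l\le L-2$, the product of those to its left has left Gram matrix $H_1(H_1+\alpha^2I)^{L-2-l}$. If $G$ is the gradient of the loss in $X$, the product rule gives
\begin{equation}\label{eq:closed}
\hat X^2=\varphi(H),\qquad\dot{\hat X}=-\mathrm D\varphi(H)[\hat G],\qquad\dot H=-\hat G\hat X-\hat X\hat G .
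\end{equation}
Here $\mathrm D\varphi(H)$ is the derivative of the matrix polynomial $\varphi$ at $H$.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Write $D=\operatorname{dist}(\theta,\Theta^*)$. Unless stated otherwise, constants in this appendix depend only on $X^*,\cA,\cT_i,L,\varepsilon$. They do not depend on $\lambda\in(0,1]$ or on the trajectory.

\subsection{A common descent direction}
The map $\theta\mapsto X$ is in general singular on $\Theta^*$, and the terms of the loss have weights of very different sizes. We therefore look for one direction that works for all the terms that vanish at $X^*$. Let $\psi(\theta)\in[0,\infty]$ be the least norm of a direction $\xi$ in factor space such that
\begin{equation}\label{eq:lift}
\|\partial_\xi X\|\le2\|E\|,\qquad\partial_\xi\ell\ge\ell,\qquad\partial_\xi d_e\ge d_e\quad(e\in\Stwo).
\end{equation}

\begin{lem}\label{lem:lift}
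Near $\Theta^*$ we have $\psi\le C\|E\|^\beta$ for some $\beta\in(0,1/2]$. At balanced points one can take $\beta=1/L$. Along a flow started from \eqref{eq:zas}, $\psi\le\alpha^{1-L}\|E\|$.
\end{lem}
\begin{proof}
We adapt the classical curve selection proof of the Bochnak--\L ojasiewicz inequality. We use two standard facts \cite{BCR}. Every point in the closure of a semialgebraic set is the endpoint of an arc, analytic up to that endpoint, that otherwise lies in the set. A semialgebraic function of $\eta>0$ that tends to zero with $\eta$ is $O(\eta^\beta)$ for some $\beta>0$. The function $\psi$ is semialgebraic by the Tarski--Seidenberg theorem, and it vanishes where $E=0$.

Let $\theta(s)$ be an analytic arc with $E(\theta(0))=0$. We claim that
\begin{equation}\label{eq:arc}
\psi(\theta(s))\le2\|\theta(s)-\theta(0)\|\qquad\text{for small }s>0 .
\end{equation}
This is trivial if $E$ vanishes on the arc. Otherwise let $k$ be the order of vanishing of $E$, and let $j\le k$ be that of $\theta(s)-\theta(0)$. Take $\xi=s\theta'(s)/k$. Then $\|\partial_\xi X\|/\|E\|\to1$ and $\|\xi\|/\|\theta(s)-\theta(0)\|\to j/k$. Each of $\ell$ and $d_e$, $e\in\Stwo$, is a nonnegative quadratic form $Q$ in $E$. Along the arc, $Q$ is identically zero or vanishes to order at least $2k$. In the latter case $\partial_\xi Q/Q$ tends to a limit that is at least $2$. This proves \eqref{eq:arc}.

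Fix a closed ball with $\Theta^*$ in its interior. The supremum of $\min(\psi,1)$ over the points of the ball with $\|E\|\le\eta$ tends to zero with $\eta$. Otherwise some set $\{\psi\ge c\}$ would accumulate at a point with $E=0$, and curve selection would contradict \eqref{eq:arc}. This supremum is semialgebraic in $\eta$, which gives the first assertion.

In the same way, \eqref{eq:arc} gives $\psi(\theta)\le2\|\theta-\vartheta(X^*)\|$ near $\vartheta(X^*)$. Orthogonal changes of hidden basis preserve $\psi$, so \eqref{eq:holder} gives the second assertion. For the third, vary only the last factor, by $E(W^{[L-2]}\cdots W^{[0]})^{-1}$. Then $\partial_\xi X=E$, and \eqref{eq:lift} holds.
\end{proof}

Fix $\epsilon_0>0$ so small that on $\{D\le\epsilon_0\}$ the bounds of Lemma~\ref{lem:lift} hold, $d_e\asymp1$ for $e\in\Sone$, and
\begin{equation}\label{eq:loj}
\|\nabla_\theta\ell\|\ge c\,\ell^\gamma\qquad\text{for some }\gamma\in(1/2,1).
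\end{equation}
This is the \L ojasiewicz gradient inequality for analytic functions \cite{Loj}, made uniform by compactness of $\Theta^*$.

\subsection{The graph weights}
We use the time $u=1+\lambda(t-t_0)$, with $t_0$ chosen later. From now on, primes in this appendix denote derivatives in $u$. Consider one graph and drop its index. The matrix $W$ stays symmetric, since $R$ is invariant under transposition of $W$. Put $b_e=\exp(-W_e)$, $P_e=1/(Sb_e)$ and $\tau=1+\int_1^uS^{-1}$. Direct differentiation gives
\begin{equation}\label{eq:graph}
(\log b_e)'=\chi a_ed_e-P_eR,\qquad b_e'=(b_e^{1-\chi}d_e-R)\tau',\qquad a_e=\frac{\tau'}{\chi b_e^\chi}.
\end{equation}
Hence the diagonal $b_e$ share a nonincreasing value $b_0$, and each $z_e=b_e-b_0$ is nonnegative and nondecreasing. In particular, $b_0/m_i^2\le\tau'\le b_0/m_i$. Also $|W_e'|\le2R$, so
\begin{equation}\label{eq:loga}
|(\log a_e)'|\le6R .
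\end{equation}

Assume from now on that $|W_e-\varepsilon|\le1$ at $u=1$ for all entries of all graphs. Let $\Rin=\sum_{e\in\Stwo}a_ed_e$. Call an interval $[1,U]$ \emph{good} if $D\le\epsilon_0$ on it and $\int_1^U\Rin\le1$.

\begin{lem}\label{lem:graph}
On a good interval, with constants independent of $U$,
\[
a_e\asymp u^{-1}\quad(e\in\Sone^i),\qquad a_e\ge cu^{\nu_i-1}\quad(e\in\Stwo^i).
\]
If every interval is good and the rows of $\cT_iX$ are distinct at $t=0$, then $a_e\asymp u^{\nu_i-1}$ on $\Stwo^i$, with constants depending on the trajectory.
\end{lem}
\begin{proof}
Let $n_1=|\Sone^i|$. For $e\in\Stwo^i$ we have $(\log b_e)'\le2\Rin$, so $b_e\le C$. For $e\in\Sone^i$ we have $b_e^{\chi-1}z_e'=d_e\tau'$ and $z_e\le b_e\le z_e+C$, so $c\tau-C\le b_e^\chi\le C\tau$. Summing over all pairs gives
\begin{equation}\label{eq:sum}
\Big(\sum_e\log b_e\Big)'=(\chi-1)R\ge0 .
\end{equation}
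Thus $b_0\ge c\tau^{-C}$. Since $b_e\ge b_0$, it follows that on $\Sone^i$
\[
b_e^\chi\asymp\tau,\qquad a_e\asymp\tau'/\tau,\qquad P_e\le C\tau^{-1/2}.
\]
In particular $R\le C\tau'/\tau+\Rin$, and $\int R\sum_{\Sone^i}P_e\le C$. Summing the first equation of \eqref{eq:graph} over $\Sone^i$ now yields $\int_1^uR=n_1\chi^{-2}\log\tau+O(1)$. Substituting into \eqref{eq:sum},
\begin{equation}\label{eq:bzero}
m_i\log b_0+\sum_{e\in\Stwo^i}\log b_e=-n_1\chi^{-2}\log\tau+O(1).
\end{equation}
Therefore $\tau'\ge c\tau^{1-1/\nu_i}$ and $\tau\ge cu^{\nu_i}$.

Since $b_0$ is nonincreasing, $\tau\ge1+(u-1)b_0(u)/m_i^2\ge cu\tau'$. So $a_e\le C/u$ on $\Sone^i$. Conversely, these weights are mutually comparable, so \eqref{eq:loga} gives $(1/a_e)'\le C+6\Rin/a_e$. Gr\"onwall's inequality gives $1/a_e\le Cu$.

On $\Stwo^i$ we have $a_e\ge c\tau'$. If $n_1>0$, then $\tau'\asymp\tau/u\ge cu^{\nu_i-1}$. If $n_1=0$, then $\nu_i=1$ and $\tau'\ge c$.

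For the last assertion, distinct initial rows make every off-diagonal $z_e$ positive at positive times. So $b_e\asymp1$ on $\Stwo^i$, and \eqref{eq:bzero} gives $a_e\asymp\tau'\asymp\tau^{1-1/\nu_i}\asymp u^{\nu_i-1}$.
\end{proof}

\subsection{A barrier for large times}
Define
\[
f=\ell/\lambda+\Rin,\qquad F=f+\sum_{e\in\Sone}a_e\big(d_e(X)-d_e(X^*)\big).
\]
Then $\theta'=-\nabla_\theta F$, and
\begin{equation}\label{eq:energy}
F'=-\|\theta'\|^2+\sum_{e\in\Sone\cup\Stwo}a_e'\big(d_e(X)-d_e(X^*)\big).
\end{equation}

\begin{lem}\label{lem:barrier}
Suppose $\psi\le C_\psi\|E\|^\beta$ on a good interval, with $0<\beta\le1/2$. Let $\kappa=\nu\beta/(1-\beta)$ and $\phi(u)=Bu^{-1-\kappa}$. There is $B_0=B_0(\beta,C_\psi)$ such that the following hold on this interval when $B\ge B_0$.
\begin{enumerate}
\item[(i)] If $F\le\phi$, then $f\le2\phi$, $|F|\le\phi$ and $\|E\|^2\le CBu^{-\nu/(1-\beta)}$.
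\item[(ii)] If $F\le\phi$ and $u\Rin\le2$, then $F'\le-\|\theta'\|^2+C\phi/u$.
\item[(iii)] If $F=\phi$ and $u\Rin\le2$, then $F'<\phi'$.
\end{enumerate}
\end{lem}
\begin{proof}
Assumption~\ref{ass}(b) and Lemma~\ref{lem:graph} give
\begin{equation}\label{eq:coercive}
\|E\|^2\le Cu^{1-\nu}f .
\end{equation}
Let $\xi$ attain $\psi$. By Lemma~\ref{lem:graph} and \eqref{eq:lift}, both $|F-f|$ and $|\partial_\xi(F-f)|$ are at most $C\|E\|/u$. Since $\kappa\le\nu$, for large $B$ we have
\[
C\|E\|/u\le C\sqrt{f\phi/B}\le(f+\phi)/4 .
\]
Together with \eqref{eq:coercive}, this proves (i). In (ii) each $R_i$ is at most $C/u$, so the claim follows from \eqref{eq:loga}, \eqref{eq:energy} and (i).

If $F=\phi$, then $f\ge3\phi/5$, and $\partial_\xi F\ge f-(f+\phi)/4\ge\phi/5$. Hence
\[
\|\theta'\|^2\ge\frac{\phi^2}{25\psi^2}\ge c\,\phi^2(u^{1-\nu}\phi)^{-\beta}=cB^{1-\beta}\phi/u ,
\]
where $c$ depends on $C_\psi$. Since $\phi'\ge-2\phi/u$, part (ii) gives (iii) for large $B$.
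\end{proof}

\subsection{Reaching the barrier}
At first the graphs attract all rows equally. The next lemma shows that $\theta$ stays near $\Theta^*$ until they have learned the target.

\begin{lem}\label{lem:entry}
Fix $u_1\ge2$. If $D(1)$ and $\lambda$ are small enough, then $[1,u_1]$ is good. Moreover $\max_{[1,u_1]}D$, $\int_1^{u_1}\Rin$ and $F(u_1)$ tend to zero uniformly as $(D(1),\lambda)\to0$.
\end{lem}
\begin{proof}
Here constants may depend on $u_1$, and $o(1)$ refers to the stated limit. Work on the maximal good subinterval of $[1,u_1]$. By Lemma~\ref{lem:graph}, $\int R_i\le C$ there. So \eqref{eq:loga} bounds all $a_e$ and $|a_e'|$, and $\theta'=-\nabla_\theta\ell/\lambda+O(1)$.

Let $\ell_\lambda=(C_1\lambda)^{1/\gamma}=o(\lambda)$, with $C_1$ large. Whenever $\ell\ge\ell_\lambda$, \eqref{eq:loj} gives $\ell'\le-\|\nabla_\theta\ell\|^2/(2\lambda)$ and $\|\theta'\|\le2\|\nabla_\theta\ell\|/\lambda$. Consequently
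\[
\|\theta'\|\le-C(\ell^{1-\gamma})',\qquad(\ell^{1-2\gamma})'\ge c/\lambda .
\]
So $\ell>\ell_\lambda$ can hold only on an initial interval. Its duration is $O(\lambda^{1/\gamma-1})=o(1)$, and $\theta$ moves by at most $C\ell(1)^{1-\gamma}=o(1)$ during it. Afterwards $\ell\le\ell_\lambda$.

At a point of $\Theta^*$, the last factor has the column space of $X^*$ and the first factor has its row space. Since $L\ge2$, the derivative of $\theta\mapsto X$ there takes values in $\mathbb T$. Taylor expansion at a nearest point of $\Theta^*$ and Assumption~\ref{ass}(a) give $\|E\|\le C(\sqrt\ell+D^2)$. After the initial interval we therefore have
\[
\|E\|+|F|\le CD^2+o(1).
\]
Consider a window that starts at a time $v$ after the initial interval and has length at most $\eta\le1$. Let $\bar D$ be the maximum of $D$ on it. By \eqref{eq:energy}, $\int\|\theta'\|^2\le C_2\bar D^2+o(1)$ over the window, with $C_2\ge1$. By Cauchy--Schwarz,
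\[
\bar D\le D(v)+\sqrt{\eta C_2}\,\bar D+o(1).
\]
For $\eta=1/(4C_2)$ this gives $\bar D\le2D(v)+o(1)$. A fixed number of windows suffices, so $D=o(1)$ and $\Rin=o(1)$ throughout. The maximal good subinterval is thus all of $[1,u_1]$, and the conclusions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take the general exponent $\beta$ of Lemma~\ref{lem:lift}, and $B=B_0$. Let $u_1\ge2$ satisfy $u_1\phi(u_1)\le1$, and suppose that
\begin{equation}\label{eq:start}
\max_{[1,u_1]}D\le\epsilon_0/4,\qquad\int_1^{u_1}\Rin\le1/4,\qquad F(u_1)<\phi(u_1).
\end{equation}
On a good interval, $F<\phi$ persists after $u_1$. Indeed, at a first time of equality we would have $u\Rin\le uf\le2u\phi\le2$, contrary to Lemma~\ref{lem:barrier}(iii).

By parts (i) and (ii) of that lemma, the integral of $\|\theta'\|^2$ over the good part of $[v,2v]$ is at most $C\phi(v)$ for $v\ge u_1$. The length of that part of the trajectory is thus at most $C\sqrt B\,v^{-\kappa/2}$. Summing over dyadic intervals,
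\[
\int_{u_1}^U\|\theta'\|\le C\sqrt B\,u_1^{-\kappa/2},\qquad\int_{u_1}^U\Rin\le2B\kappa^{-1}u_1^{-\kappa}.
\]
Fix $u_1$ so large that these bounds are below $\epsilon_0/4$ and $1/4$. This choice is independent of $\lambda$. Neither condition in the definition of a good interval can then become tight, so every interval is good. Hence $\theta$ has finite length and converges, and Lemma~\ref{lem:barrier}(i) gives
\[
\|E\|=O\big(u^{-\nu/(2-2\beta)}\big).
\]

By Lemma~\ref{lem:entry}, there is $\rho>0$ such that \eqref{eq:start} holds whenever $D(1)<\rho$ and $\lambda$ is small. Let $t_0$ be a time at which the DMF flow has $D<\rho$. By continuous dependence on $\lambda$, the AIR flow has $D<\rho$ and $|W_e-\varepsilon|\le1$ at $t_0$ for all small $\lambda$. This proves convergence with some $\mu>\nu/2$.

We now know that $u\Rin\le2$ for all $u\ge u_1$. Apply Lemma~\ref{lem:barrier} again, with $\beta=1/L$ in the balanced case and $\beta=1/2$ for \eqref{eq:zas}. Choose $B$ so large that also $F(u_1)<\phi(u_1)$. This gives the two stated exponents. The bound on $\sigma_k$ is Weyl's inequality.
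\end{proof}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}
By Theorem~\ref{thm:exact}, it remains to verify Assumption~\ref{ass} and to study the DMF flow. For these purposes we may rescale to $s_1=1$. Constants $c,C$ now depend only on $K$. We choose a small $\delta=\delta(K)$, then $C_0$, then $n_0$. The auxiliary symbols of Appendix~\ref{app:exact} are no longer in use.

\subsection{The sampling event}
Let $d=m+n$, $q=\sqrt{\log n}$ and $\epsilon=\delta d^{-1/q}$. For $x\in\R^d$ put $|x|=d^{1/2-1/q}\|x\|_q$, and use $|\cdot|$ also for the induced matrix norm. Then
\[
\|x\|\le|x|\le\sqrt d\,\|x\|_\infty\le d^{1/q}|x|,\qquad|xy^\top|\le|x|\,\|y\| .
\]
Vector and matrix terms $O(\cdot)$ are measured in this norm.

Let $J=\{\pm1,\dots,\pm r\}$, $s_{-j}=-s_j$ and $w^*_{\pm j}=(u_j,\pm v_j)/\sqrt2$, so that $\hat X^*=\sum_{j\in J}s_jw_j^*w_j^{*\top}$. Let $\mathsf A$ be the $d\times d$ adjacency matrix of the bipartite graph $\Omega$, and put $\Delta=(\mathsf A-\mathbb E\mathsf A)/(dp)$. The dilation of $p^{-1}P_\Omega Z$ is $\hat Z+d\,\Delta\odot\hat Z$.

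By \cite[Theorem 5.2]{LR}, a graph on $d$ vertices with independent edges of probability at most $p$, where $dp\ge\log d$, satisfies $\|\mathsf A-\mathbb E\mathsf A\|_\op\le C\sqrt{dp}$ with probability at least $1-d^{-3}$. Combine this with Bernstein's inequality in each row. With probability $1-O(n^{-3})$, for all $j,k\in J$,
\begin{equation}\label{eq:event}
\|\Delta\|_\op\le\frac C{\sqrt{np}},\qquad\|\Delta\|_{\infty\to\infty}\le3,\qquad\|\Delta(d\,w_j^*\odot w_k^*)\|_\infty\le C\sqrt{\frac{\log n}{np}}\le\delta\epsilon .
\end{equation}
The last step uses $np\ge e^{C_0q}$, $d^{1/q}\le e^{2q}$ and $C_0\ge6$. The probability that some block has no observed entry is at most $Kn^2\cdot n^{-5}$. From now on we assume \eqref{eq:event} and that every block is observed. This has probability at least $1-n^{-2}$ and gives Assumption~\ref{ass}(b).

Riesz--Thorin interpolation gives
\[
|\Delta|\le3\|\Delta\|_\op^{2/q}\le Ce^{-C_0}\le\delta .
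\]
Define the trilinear map $\cN(x,y,z)=(d\,\Delta\odot xy^\top)z=x\odot\Delta(d\,y\odot z)$. Call $x$ \emph{close} if $|x-w_j^*|\le\epsilon$ for some $j\in J$.

\begin{lem}\label{lem:sample}
(i) For close $x,y,z$ and every $g\in\R^d$,
\[
|\cN(g,y,z)|+|\cN(x,g,z)|+|\cN(x,y,g)|\le C\delta|g|,\qquad|\cN(x,y,z)|\le C\delta\epsilon .
\]
(ii) Let $w$ be a unit vector with $\|w-w_j^*\|\le1/2$, and let $z=\hat X^*w-\sigma w$ satisfy $\|z\|\le1/(4K)$. Then $|\sigma-s_j|+|w-w_j^*|\le C|z|$.

\noindent(iii) Assumption~\ref{ass}(a) holds.
\end{lem}
\begin{proof}
(i) A close vector satisfies $\sqrt d\,\|x-w_j^*\|_\infty\le\delta$, and so $\sqrt d\,\|x\|_\infty\le C$. By \eqref{eq:event}, $\|\Delta(d\,y\odot z)\|_\infty\le C\delta$, which bounds the first term. The next two are bounded using $|\Delta|\le\delta$. The last inequality follows from \eqref{eq:event} when $x,y,z$ are among the $w_j^*$. Replacing them one at a time by close vectors costs $C\delta\epsilon$.

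(ii) Taking the inner product with $w_j^*$ gives $|\sigma-s_j|\le2\|z\|$. So $\sigma$ is at distance at least $1/(2K)$ from all other eigenvalues of $\hat X^*$, including zero. Hence $\|w-w_j^*\|\le C\|z\|$. Now use $|\hat X^*g|\le C\|g\|$ in the identity
\[
\sigma(w-w_j^*)=\hat X^*(w-w_j^*)+(s_j-\sigma)w_j^*-z .
\]

(iii) Let $Z\in\mathbb T$ and $P=\sum_Jw_j^*w_j^{*\top}$. Since $(I-P)\hat Z(I-P)=0$, we have $\hat Z=\sum_J(g_jw_j^{*\top}+w_j^*g_j^\top)$ with $g_j=(I-P/2)\hat Zw_j^*$. If $P_\Omega Z=0$, then $\hat Z=-d\,\Delta\odot\hat Z$. By (i), $\sum|g_j|\le C\delta\sum|g_j|$, so $Z=0$.
\end{proof}

\subsection{DMF approaches the target}
\begin{prop}\label{prop:approach}
For the DMF flow from \eqref{eq:zas}, $\inf_t\operatorname{dist}(\theta(t),\Theta^*)\to0$ as $\alpha\to0$.
\end{prop}

As in \cite{LMZ,MF}, we split $X$ into a signal part and a slowly growing remainder. As in \cite{ACHL}, we follow its singular vectors. We bound the total variation of these vectors, which makes the sample size independent of the training time.

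\begin{proof}
Here $o(1)$ refers to $\alpha\to0$ with everything else fixed. Rescale time so that \eqref{eq:closed} holds with $G=p^{-1}P_\Omega E$. Put
\[
\Xi=d\,\Delta\odot\hat E,\qquad T=\hat X-\hat G=\hat X^*-\Xi .
\]

\emph{Step 1: a scalar profile.}
Let $\sigma(\zeta),h(\zeta)$ solve
\[
\sigma'=\varphi'(h),\qquad h'=2\sigma,\qquad\sigma(0)=h(0)=0 .
\]
Both functions are increasing, convex and unbounded, and $\sigma^2=\varphi(h)$. Define $\bar\zeta$ by $\sigma(\bar\zeta)=2$. Then
\begin{equation}\label{eq:profile}
\bar\zeta\to\infty,\qquad\sigma(\bar\zeta/2)\to0 .
\end{equation}
For $L=2$ this follows from $\sigma=\frac12\alpha^2\sinh2\zeta$. For $L\ge3$ we have $\sigma(\zeta)=\alpha^L\tilde\sigma(\alpha^{L-2}\zeta)$, where $\tilde\sigma$ is the solution for $\alpha=1$. That solution blows up in finite time because $h'\ge2h^{L/2}$, and \eqref{eq:profile} follows. Set $t_*=8\bar\zeta/s_r$.

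\emph{Step 2: the bootstrap conditions.}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X(t)$, and put $\sigma_{-j}=-\sigma_j$. For $j\in J$, let $w_j$ be a unit eigenvector of $\hat X$ for $\sigma_j$. By \eqref{eq:closed}, $Hw_j=h_jw_j$ with $\varphi(h_j)=\sigma_j^2$. Define
\[
\Pi=I-\sum_Jw_jw_j^\top,\qquad Z=\Pi\hat X,\qquad Y=\Pi H,\qquad v=\sum_J|\dot w_j|,\qquad\varsigma=\sum_J|\dot\sigma_j| .
\]

The matrix $\hat X(t)/t$ is analytic at $t=0$, with value $\alpha^{2L-2}T(0)$, and $\|\Xi(0)\|_\op\le C\|\Delta\|_\op$. By Weyl's inequality and the Davis--Kahan theorem, the $w_j$ can be chosen analytic at $0$, with $w_j(0)$ an eigenvector of $T(0)$ and $\|w_j(0)-w_j^*\|\le1/2$. Lemma~\ref{lem:sample} gives
\[
|w_j(0)-w_j^*|\le C|\Xi(0)w_j(0)|\le C\delta\epsilon+C\delta|w_j(0)-w_j^*| .
\]
So $|w_j(0)-w_j^*|\le\epsilon/2$. Consider the maximal initial interval of $(0,t_*]$ on which
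\begin{equation}\label{eq:boot}
2>\sigma_1>\dots>\sigma_{r+1},\qquad\int_0^tv<\epsilon/2,\qquad|Z|+|d\,\Delta\odot Z|<\delta .
\end{equation}
It is nonempty. On it the $w_j$ are smooth and close, so Lemma~\ref{lem:sample}(i) gives $|\Xi|\le C\delta$ and
\begin{equation}\label{eq:T}
T=\sum_Js_jw_jw_j^\top+O(\delta).
\end{equation}
Steps 3--5 show that no condition in \eqref{eq:boot} can become tight.

\emph{Step 3: growth of the signal.}
Write $T_{jk}=w_k^\top Tw_j$. By \eqref{eq:closed},
\begin{equation}\label{eq:sig}
\dot\sigma_j=\varphi'(h_j)(T_{jj}-\sigma_j).
\end{equation}
For $1\le j\le r$, define $\zeta_j$ by $\sigma_j=\sigma(\zeta_j)$, so that $h_j=h(\zeta_j)$. Then $\dot\zeta_j=s_j-\sigma_j+O(\delta)$. Hence $\sigma_1\le3/2$. For $j<r$, the difference $\zeta_j-\zeta_{j+1}$ increases whenever $\sigma_j-\sigma_{j+1}\le1/(2K)$, so these singular values cannot meet. Also $\dot\zeta_r\ge s_r/4$ whenever $\sigma_r\le s_r/2$. For small $\alpha$, \eqref{eq:profile} therefore gives
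\begin{equation}\label{eq:growth}
\zeta_r(t)\ge\min(s_rt/4,\ \bar\zeta/2)\ge s_rt/16,\qquad\sigma_r(t)\ge s_r/2\ \text{ for }t\ge t_*/2 .
\end{equation}

\emph{Step 4: the remainder.}
The matrix $G_0=\Pi\hat G\Pi=Z-\Pi T\Pi$ is $O(\delta)$, and $\dot\Pi=O(v)$. By \eqref{eq:closed},
\[
\dot Z=-\mathrm D\varphi(Y)[G_0]+\dot\Pi Z+Z\dot\Pi,\qquad\dot Y=-G_0Z-ZG_0+\dot\Pi Y+Y\dot\Pi .
\]
The coefficients of $\varphi$ are nonnegative, so
\[
|\dot Z|\le C\delta\varphi'(|Y|)+Cv|Z|,\qquad|\dot Y|\le C\delta|Z|+Cv|Y| .
\]
Since $\int v\le1$, Gr\"onwall's inequality gives $|Z|\le C_1\delta\int_0^t\varphi'(|Y|)$ and $|Y|\le2C_1\delta\int_0^t|Z|$. Comparison with the monotone system of Step~1 gives $|Z|\le\sigma(C_1\delta t)$ and $|Y|\le h(C_1\delta t)$. For small $\delta$ we have $C_1\delta t_*\le\bar\zeta/2$. Convexity, \eqref{eq:growth} and \eqref{eq:profile} now yield
\begin{equation}\label{eq:rem}
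|Z|\le C\delta\sigma_r,\qquad|Y|\le C\delta h_r,\qquad|Z|+\int_0^t|\dot Z|\le C\sigma(\bar\zeta/2)=o(1).
\end{equation}
In particular $\sigma_{r+1}\le|Z|\le\sigma_r/2$, and the last quantity in \eqref{eq:boot} is $o(1)$.

\emph{Step 5: total variation of the signal.}
Put $\mathcal E=\delta v+\delta\epsilon\varsigma+|d\,\Delta\odot\dot Z|$. Differentiating $\hat X=\sum_J\sigma_kw_kw_k^\top+Z$ and applying Lemma~\ref{lem:sample}(i) gives $\dot Tw_j=O(\mathcal E)$. Let $\omega_{jk}=w_k^\top\dot w_j=-\omega_{kj}$ and $y_j=\Pi Tw_j$. From \eqref{eq:T} and $\dot\Pi w_j=-\Pi\dot w_j$,
\begin{equation}\label{eq:resid}
\dot T_{jk}=-(s_j-s_k)\omega_{jk}+O(\mathcal E),\qquad\dot y_j=-s_j\Pi\dot w_j+O(\mathcal E).
\end{equation}
Differentiating $\hat Xw_j=\sigma_jw_j$ and $Hw_j=h_jw_j$, and using \eqref{eq:closed}, gives
\begin{equation}\label{eq:rot}
(\sigma_j-\sigma_k)\omega_{jk}=\varphi[h_j,h_k]\,T_{jk}\quad(j\ne k),\qquad(h_jI-Y)\Pi\dot w_j=(\sigma_jI+Z)y_j .
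\end{equation}
Here $\varphi[h_j,h_k]>0$ is the divided difference, read as $\varphi'(h_j)$ when $h_j=h_k$.

The numbers $\sigma_j$ and $s_j$ are ordered in the same way. So $(s_j-s_k)\omega_{jk}$ has the sign of $T_{jk}$. By \eqref{eq:rem} and \eqref{eq:rot}, $(\sigma_j/h_j)y_j=(I+O(\delta))\Pi\dot w_j$. Thus $\dot y_j=-(s_j\sigma_j/h_j)y_j+O(\mathcal E)$, where $s_j\sigma_j>0$. These facts, with \eqref{eq:sig} and \eqref{eq:resid}, give almost everywhere
\begin{align*}
\tfrac{d}{dt}|T_{jk}|&\le-c|\omega_{jk}|+C\mathcal E\qquad(j\ne k),\\
\tfrac{d}{dt}|y_j|&\le-c|\Pi\dot w_j|+C\mathcal E,\\
\tfrac{d}{dt}|T_{jj}-\sigma_j|&\le-|\dot\sigma_j|+C\mathcal E .
\end{align*}
The first two quantities vanish at $t=0$, and the third is at most $C$ there. Since $\dot w_j=\sum_k\omega_{jk}w_k+\Pi\dot w_j$, integration gives
\[
\int v\le C\int\mathcal E,\qquad\int\varsigma\le C+C\int\mathcal E .
\]
By \eqref{eq:rem} and the definition of $\mathcal E$, it follows that $\int\mathcal E\le C\delta\int\mathcal E+C\delta\epsilon+o(1)$. Therefore
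\[
\int v\le C\delta\epsilon+o(1)<\epsilon/4,\qquad\int\varsigma\le C .
\]
So \eqref{eq:boot} holds on all of $(0,t_*]$.

\emph{Step 6: a time of small error.}
Since $t_*\to\infty$, there is a time in $[t_*/2,t_*]$ at which $v+\varsigma=o(1)$. At that time $|\sigma_j|$ and $h_j$ are bounded above and below, by \eqref{eq:boot} and \eqref{eq:growth}. So \eqref{eq:sig} and \eqref{eq:rot} give $Tw_j-\sigma_jw_j=o(1)$.

Let $\eta=\sum_J(|\sigma_j-s_j|+|w_j-w_j^*|)\le C$. Write
\[
\hat E=\sum_J\big[(\sigma_k-s_k)w_kw_k^\top+s_k(w_k-w_k^*)w_k^\top+s_kw_k^*(w_k-w_k^*)^\top\big]+Z .
\]
Lemma~\ref{lem:sample}(i) gives $|\hat X^*w_j-\sigma_jw_j|\le|\Xi w_j|+o(1)\le C\delta\eta+o(1)$. By Lemma~\ref{lem:sample}(ii), $\eta\le C\delta\eta+o(1)$. Hence $X=X^*+o(1)$ at this time. The factors have spectral norm at most $(h_1+\alpha^2)^{1/2}$, and their imbalance tends to zero with $\alpha$. So all their limit points as $\alpha\to0$ lie in $\Theta^*$.
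\end{proof}

Assumption~\ref{ass} has been verified, so Proposition~\ref{prop:approach} and Theorem~\ref{thm:exact} prove Theorem~\ref{thm:global}(a).

\subsection{The limit of DMF has large rank}
\begin{prop}\label{prop:rank}
For any $X^*$ and $\Omega$, the DMF flow from \eqref{eq:zas} converges. For all but countably many $\alpha>0$, its limit $X_\infty(\alpha)$ has rank at least $\operatorname{rank}P_\Omega X^*$.
\end{prop}
\begin{proof}
Let $y(\theta)$ be the vector of observed residuals, and let $\mathsf J$ be its Jacobian. Then $\dot\theta=-\mathsf J^\top y$ and $\dot y=-\mathsf J\mathsf J^\top y$. By Appendix~\ref{app:dmf}, the derivatives in the last factor alone give $\mathsf J\mathsf J^\top\succeq\alpha^{2L-2}I$. Hence
\[
\|y(t)\|\le\exp(-\alpha^{2L-2}t)\|y(0)\|,\qquad-\tfrac d{dt}\|y\|\ge\alpha^{L-1}\|\dot\theta\| .
\]
So the trajectory has length at most $\alpha^{1-L}\|y(0)\|$, and it converges to a point $\theta_\infty$ with $y=0$.

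Next, $X_\infty$ is real analytic on $(0,\infty)$. Extend the polynomial vector field to complex $\theta$. On a small complex ball about $\theta_\infty$, the Hermitian part of $\mathsf J\mathsf J^\top$ is uniformly positive definite and $\mathsf J$ is bounded. Solutions starting in a smaller ball therefore stay in the larger one and converge uniformly, at an exponential rate. The limit map is a uniform limit of holomorphic maps, so it is holomorphic. Composing it with the flow up to a large finite time proves analyticity in $\alpha$.

As $\alpha\to\infty$, the length bound gives $H\to0$ uniformly in time. By \eqref{eq:closed}, $\dot X=-\alpha^{2L-2}\big(P_\Omega E+o(\|y\|)\big)$. Since $\alpha^{2L-2}\int\|y\|\le\|y(0)\|$, the unobserved entries of $X_\infty(\alpha)$ tend to zero. Thus $X_\infty(\alpha)\to P_\Omega X^*$. Take a nonzero minor of $P_\Omega X^*$ of maximal order. The same minor of $X_\infty(\alpha)$ is analytic and not identically zero, so it has at most countably many zeros.
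\end{proof}

It remains to bound the rank of $M=p^{-1}P_\Omega X^*$. By \eqref{eq:event}, $\|M-X^*\|_\op=\|d\,\Delta\odot\hat X^*\|_\op\le C/\sqrt{np}$. Keeping only the observed entries, and using $p\le1/2$,
\[
\|M-X^*\|^2\ge\frac{(1-p)^2}{p}\langle M,X^*\rangle\ge\frac{1-r\|M-X^*\|_\op}{4p}\ge\frac1{8p}.
\]
Hence $\operatorname{rank}(M-X^*)\ge\|M-X^*\|^2/\|M-X^*\|_\op^2\ge cn$, and $\operatorname{rank}M\ge cn-r\ge c_0n$. With Proposition~\ref{prop:rank}, this proves Theorem~\ref{thm:global}(b).\qed

\begin{thebibliography}{99}
\bibitem{ACHL} S. Arora, N. Cohen, W. Hu and Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
\bibitem{KBBV} V. Kalofolias, X. Bresson, M. Bronstein and P. Vandergheynst. Matrix completion on graphs. arXiv:1408.1717, 2014.
\bibitem{AIR} Z. Li, T. Sun, H. Wang and B. Wang. Adaptive and implicit regularization for matrix completion. arXiv:2110.07557; also arXiv:2208.05640.
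\bibitem{CR} E. Cand\`es and B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math. 9, 2009.
\bibitem{CLY} J.-F. Cai, X. Lu and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.
\bibitem{GWBNS} S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
\bibitem{LMZ} Y. Li, T. Ma and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
\bibitem{MF} J. Ma and S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. COLT, 2024. arXiv:2402.06756.
\bibitem{SS} A. St\'ephanovitch and A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581, 2026.
\bibitem{INRR} Z. Li, H. Wang and D. Meng. Regularize implicit neural representation by itself. CVPR, 2023.
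\bibitem{MXSS} J. Mei, C. Xiao, C. Szepesv\'ari and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.
\bibitem{WWM} L. Wu, Q. Wang and C. Ma. Global convergence of gradient descent for deep linear residual networks. NeurIPS, 2019.
\bibitem{ACH} S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.
\bibitem{LR} J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. Ann. Statist. 43, 2015.
\end{thebibliography}
\end{document}
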